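# The Radius of the Self-Updating Process Has Infinite VC Dimension on 28 Points in Three Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The self-updating process (SUP) of Chen and Shiu clusters data by repeated averaging, with exponential weights cut off at a radius $r$. It converges for every $r$. We show that its exact limit can nevertheless depend on $r$ in an arbitrary way. In any interval we construct radii $r_1>r_2>\cdots$ with the following property. For every infinite sequence of ones and twos, there is a data set of 28 points in $R^3$ on which the number of clusters at $r_j$ is the $j$-th term of the sequence. The distance is Euclidean, and the decay length of the weights may be constant or proportional to $r$. It follows that this one-parameter family of algorithms has infinite VC dimension on inputs of a fixed size, so no amount of labelled training data suffices to tune $r$ in the worst case. The VC dimension is finite for each input size if the weights are flat, or if the data lie on a line, the decay length is constant and $r$ is bounded.

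KEY WORDS: clustering, blurring mean shift, parameter tuning, VC dimension.

## 1. Introduction

Most clustering methods have a parameter that decides how fine the grouping is. In k-means it is the number of clusters, and in hierarchical clustering it is the height at which the dendrogram is cut. In the self-updating process of Chen and Shiu (2007) it is a radius $r$, beyond which subjects do not influence each other. They proved that the process converges, and they presented $r$ as the natural way to control the result. In their first example, raising $r$ from 0.6 to 2 turns nine groups into three. Shiu and Chen (2016) identified the process as a form of blurring mean shift (Cheng, 1995). They recommended the decay length $\lambda=r/5$ for the weights, and named cross-validation as a standard way to choose $r$ when training data are available.

Two lines of work bear on this choice. The first concerns flat weights, for which SUP is the model of Hegselmann and Krause (2002). Lorenz (2006) observed that consensus can reappear when $r$ is lowered, and Hegselmann (2023) studied the radii at which the trajectory changes. With flat weights and $N$ subjects, the process stops after $O(N^4)$ steps (Martinsson, 2016), so the number of such radii is bounded in terms of $N$. For decaying weights, the convergence results that we know treat one radius at a time (Chen, 2015, Yamasaki and Tanaka, 2024).

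The second line asks how many training instances are needed to tune an algorithm (Gupta and Roughgarden, 2017). For one-parameter families of linkage algorithms, Balcan et al. (2017) found pseudo-dimensions ranging from $\Theta(\log N)$ to $\Theta(N)$. Their upper bounds count the parameter intervals on which the output is constant, and are finite for each $N$.

In this paper we show that the convergence theorem for SUP cannot be supplemented by any such bound. Along a fixed sequence of radii, a suitable set of 28 points in $R^3$ produces any prescribed infinite sequence of one or two clusters. Thus the output need not be monotone in $r$, it can change infinitely often, and the changes need follow no pattern. The VC dimension is infinite already for $N=28$. This holds in every interval of radii, and for every locally Lipschitz rule $\lambda=\lambda(r)$. These are worst-case results about the exact limit of the process with the Euclidean distance.

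Section 2 recalls the algorithm, and Section 3 describes the data sets. Section 4 proves the main theorem. Section 5 applies it to the tuning of $r$ and gives upper bounds in neighbouring settings. Section 6 concludes.

## 2. Algorithm

Let $X=(X_1^{(0)},\dots,X_N^{(0)})$ be points of $R^p$. Repetitions are allowed. SUP updates all points at once by

$$X_i^{(t+1)}=\frac{\sum_j f(|X_i^{(t)}-X_j^{(t)}|)\,X_j^{(t)}}{\sum_j f(|X_i^{(t)}-X_j^{(t)}|)},\qquad f(d)=\begin{cases}e^{-d/\lambda}& d\le r\\ 0& d>r,\end{cases}\tag{1}$$

where $|\cdot|$ is the Euclidean norm. Two subjects *interact* when their distance is at most $r$. A *cluster* is a maximal set of subjects with a common limit, and $K(X,r)$ is the number of clusters.

Unless stated otherwise, $\lambda=\lambda(r)$ is a positive, locally Lipschitz function of $r$. This covers a constant $\lambda$ as well as $\lambda=r/5$. Rescaling $X$, $r$ and $\lambda$ by a common factor rescales the whole trajectory.

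The next fact, which rests on the nested convex hulls of Chen and Shiu (2007), lets us read off the clusters at a finite time.

**Lemma 1.** *Suppose that at some time the subjects form groups of diameter at most $r$, whose convex hulls are more than $r$ apart. Then these groups are the clusters.*

*Proof.* Each subject moves within the hull of its group, so the hypothesis persists. It gives a normalized weight of at least $\delta=e^{-r/\lambda}/N$ to every member of its group. Hence the diameter of each group is multiplied by at most $1-\delta$ at every step. □

## 3. Examples

Take $\lambda=1$ for now. An isolated pair of interacting points at distance $2h$ keeps its midpoint, and $h$ is replaced by

$$\varphi(h)=h\tanh h .$$

The pair shrinks very quickly but never merges, so it can serve as a clock. The first example shows how two clocks can race. The second is the data set of the main theorem.

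**Example 1.**

Fix $D>0$ and take the five points $(0,0)$, $(D,\pm h_0)$, $(-D,\pm k_0)$, where $h_0$ is small and $\varphi(h_0)<k_0<h_0$. The iterates under $\varphi$ satisfy $h_{t+1}<k_t<h_t$.

If $k_t^2<r^2-D^2<h_t^2$, the left pair reaches the middle point first, at time $t$. For large $t$ it drags that point out of reach of the right pair, and Lemma 1 gives two clusters.

If $h_t^2<r^2-D^2<k_{t-1}^2$, both pairs reach the middle point at time $t$. For large $t$ that point stays near the origin and draws both pairs in. There is one cluster, by the argument for case (b) of Lemma 6 below.

So $K(X,r)$ alternates infinitely often as $r\downarrow D$. This pattern is periodic. To obtain arbitrary patterns we need a second race, whose outcome depends on the digits of a real number stored in the data.

**Example 2.**

A *ring* of *width* $u$ is the vertex set of a regular $m$-gon of circumradius $u$. For $m=2$ it is a pair of points at distance $2u$. We use two kinds of *bodies*. Each has two ends, centred on an axis and perpendicular to it. The *half-length* of a body is half the distance between the centres of its ends.

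- In a body of *type A*, the ends are rings with the same $m$ and the same width. One is turned by $\pi/m$ relative to the other.
- In a body of *type B*, the *front* end is a ring with $m=2$. The *back* end consists of two coincident points.

Fix $D>0$ and choose the unit of length so that $\lambda(D)=1$. Put

$$y=\tfrac14\min(1,D),\qquad x=\sqrt{D^2-y^2},\qquad c_\pm=(\pm x,y,0).$$

The data set consists of three bodies, each of half-length $D/2$.

1. $B$ is of type B, with front $(0,D/2,\pm g)$ and back $(0,-D/2,0)$.
2. $A_+$ is of type A with $m=6$. Its midpoint is $c_+$, and its axis is parallel to the third coordinate axis.
3. $A_-$ is of type A with $m=3$ and every vertex taken twice. Its midpoint is $c_-$, and its axis is parallel to that of $A_+$.

There are $4+12+12=28$ points. The widths are small and are specified in Section 4. Those of $A_\pm$ encode a number $\theta$.

The plan is as follows. When $r$ is slightly larger than $D$, the ends of each body cannot interact until the rings have shrunk enough. The radius thus selects a time $t$ at which $B$ starts to collapse, and $A_\pm$ start one step later. Their remaining width, about $\exp(-\theta2^{t+1})$, slightly speeds up their collapse.

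This discrepancy doubles at every step. It brings $A_\pm$ into contact with $B$ after about $\theta2^{t+1}/\log 2$ further steps. The fractional part of this number decides whether $A_+$ arrives alone or together with $A_-$. Different radii therefore read different binary digits of $\theta/\log2$.

## 4. Universality

We first linearize the clocks. The next lemma is the logarithmic form of the classical Böttcher coordinate (see Milnor, 2006).

**Lemma 2.** *Let $\psi$ be analytic near $[0,a]$, with $\psi(u)=\nu u^2+O(u^3)$ and $\nu>0$. Suppose $0<\psi(u)<u$ and $\psi'(u)>0$ on $(0,a]$. Then there is a positive $C^1$ function $\Theta$ on $(0,a]$ such that*

$$\Theta(\psi(u))=2\Theta(u),\qquad \Theta(u)=-\log(\nu u)+O(u),$$

*and $-u\Theta'(u)$ lies between two positive constants.*

*Proof.* The function $E(u)=\log(\psi(u)/\nu u^2)$ is $C^1$ on $[0,a]$ and vanishes at 0. Writing $\psi^n$ for the $n$-th iterate, set

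$$\Theta(u)=-\log(\nu u)-\sum_{n\ge0}2^{-n-1}E(\psi^n(u)).$$

The iterates tend uniformly to 0 and $\psi'(0)=0$, so their derivatives are uniformly bounded. The series is therefore $C^1$ on $[0,a]$, and it vanishes at 0. The functional equation follows by substitution. As $u\to0$ we have $\Theta(u)\to\infty$ and $-u\Theta'(u)\to1$. The functional equation extends the signs of $\Theta$ and $\Theta'$ to all of $(0,a]$. □

In particular, $\Theta(u)-\Theta(v)$ is comparable to $\log(v/u)$.

Let $\lambda=1$. For a ring with $m$ vertices, put $\omega_j=2\pi j/m$ and $d_j=2|\sin(\omega_j/2)|$, and define

$$W(u)=\frac1m\sum_{j} e^{-ud_j}=1-\mu_mu+O(u^2),\qquad Z(u)=\frac1m\sum_{j} e^{-ud_j}\cos\omega_j=\nu_mu+O(u^2).$$

Direct calculation gives the following constants.

| $m$ | $\mu_m$ | $\nu_m$ | $\kappa_m=\mu_m/\nu_m$ |
|---|---|---|---|
| 2 | $1$ | $1$ | $1$ |
| 3 | $2/\sqrt3$ | $1/\sqrt3$ | $2$ |
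| 6 | $(2+\sqrt3)/3$ | $(1+\sqrt3)/6$ | $1+\sqrt3$ |

An isolated ring of diameter at most $r$ keeps its centre and orientation, and its width becomes $\psi_m(u)=uZ(u)/W(u)$. Lemma 2 applies to $\psi_m$ for small $a$ and gives a function $\Theta_m$. Since $\psi_2=\varphi$, any $a$ will do when $m=2$. We write $\Theta=\Theta_2$.

Next we follow an isolated body whose points all interact. They continue to do so, because the convex hull shrinks. By symmetry, the body keeps its type and its axis. A body of type A also keeps its midpoint. Doubling every vertex does not affect the motion.

**Lemma 3.** *Let $\lambda=1$, and consider such a body with initial half-length $\ell$. The following estimates hold as the initial width tends to 0. They are uniform in the number $s$ of steps and for $\ell$ in a compact subset of $(0,\infty)$.*

*(A) For type A, the width $u_s$ and the half-length $h_s$ satisfy $u_s=O(u_0h_s^2)$ and*

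$$\Theta(h_s)=2^s\big[\Theta(\ell)+\gamma(\ell)\mu_mu_0+o(u_0)\big]\qquad(s\ge1),$$

*where $\gamma$ is a positive continuous function that does not depend on $m$.*

*(B) For type B, the width $g_s$ and the half-length $k_s$ satisfy $g_s=O(g_0k_s^2)$ and*

$$\Theta(k_s)=2^s\big[\Theta(\ell)+O(g_0)\big].$$

*The midpoint moves towards the back by a total distance*

$$\sigma(\ell,g_0)=\frac{\ell}{4\cosh^2\ell}\,g_0+O(g_0^2),$$

*which is continuous in $(\ell,g_0)$. After $s$ steps the midpoint is within $O(g_s)$ of its limit.*

*Proof.* (A) Consider one step from half-length $h$ and width $u$, where $q=u/h^2$ is small. The distances between the two rings are $2h+O(u^2/h)$. So the mean weight that a vertex gives to the other ring is $V=e^{-2h}(1+O(u^2/h))$. Along the axis,

$$h'=h\,\frac{W-V}{W+V}=h\tanh\Big(\tfrac12\log\frac WV\Big)=h\tanh\Big(h-\tfrac12\mu_mu+O(u^2/h)\Big).\tag{2}$$

In the radial direction, $u'=u(Z+Z')/(W+V)$. Here $Z'$ is the mean, over the other ring, of the weight times the cosine of the angle between the two vertices about the axis. These cosines sum to zero, and the weight increases with the cosine. Hence $0\le Z'=O(u^2/h)$, and $0<u'=O(u^2)$.

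By (2), $h'=\varphi(h)(1+O(u/h))$, which is at least a constant times $h^2$. Thus $q'=O(q^2)$. By induction, $q_s=O(u_0)$ for all $s$, and $q_s=O(u_0^2)$ for $s\ge1$.

For the first step, (2) gives

$$\Theta(h_1)=2\big[\Theta(\ell)+\gamma(\ell)\mu_mu_0+o(u_0)\big],\qquad \gamma(\ell)=-\frac{\ell\,\Theta'(\varphi(\ell))}{4\cosh^2\ell}>0 .$$

For $s\ge1$, Lemma 2 gives

$$\Theta(h_{s+1})=2\Theta(h_s)+O(u_s/h_s)=2\Theta(h_s)+O(u_0^2).$$

Dividing by $2^{s+1}$ and summing proves (A).

(B) Now $W=(1+e^{-2g})/2$ and $V=\exp(-\sqrt{4k^2+g^2})$. Along the axis, the front moves by $2kV/(W+V)$ and the back by $2kV/(1+V)$, towards each other. Therefore

$$k'=\frac{k(W-V^2)}{(W+V)(1+V)}=\varphi(k)\big(1+O(g/k)\big),\qquad g'=\frac{gZ}{W+V}=O(g^2).$$

The first two estimates follow as in (A). In one step the midpoint moves towards the back by

$$\frac{kV(1-W)}{(W+V)(1+V)}=O(g).$$

At the first step this equals $\ell g_0/(4\cosh^2\ell)+O(g_0^2)$. Since $g_{s+1}=O(g_s^2)$, the series of displacements converges uniformly, and its tail from step $s$ is $O(g_s)$. □

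We can now complete Example 2. Fix $\tau$ large, and let $J=[0.3\tau,\,0.4\tau]$. For $\theta\in J$, let $X(\theta)$ be the data set in which

- the front of $B$ has the width $g$ with $\Theta(g)=\tau$;
- the rings of $A_\pm$ have the widths $u$ with $\Theta_m(u)=\theta$, where $m=6$ or $3$ respectively.

We take $\tau$ so large that these widths exist, lie in the interior of the domains of the $\Theta_m$, and are less than $D/100$. Put

$$\varepsilon_t=\exp(-\tau2^t),\qquad w=\exp(-\theta2^{t+1}).$$

From here on, $o(\cdot)$ refers to $t\to\infty$, uniformly in $\theta\in J$ and in $s$. Since $2\theta\le0.8\tau$, we have $\varepsilon_t=o(w)$.

**Lemma 4.** *For all large $t$ there are radii $\rho_t$, independent of $\theta$ and strictly decreasing to $D$, such that the process on $X(\theta)$ with $r=\rho_t$ has the following properties.*

1. *Different bodies do not interact at times $0,\dots,t$. The ends of $B$ first interact at time $t$, and those of $A_\pm$ at time $t+1$. In each case all points of the body then interact.*
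2. *At these times, the width of $B$ is $g_0=o(w)$, and the width of $A_\pm$ is $u_0=(1+o(1))w/\nu_m$.*
3. *If $B$ is left alone, its midpoint converges to a point $z=(0,-\sigma,0)$, with $\sigma=o(1)$ and $|c_\pm-z|=\rho_t$ exactly.*

*Proof.* Let $r\in[D,D+\varepsilon_t]$, so that $\lambda(r)=1+O(\varepsilon_t)$. Let $g^{(n)}$ and $u^{(n)}$ be the widths of the rings after $n$ steps in isolation. Passing to $\lambda(r)$ as the unit of length changes the initial values of $\Theta_m$ by $O(\varepsilon_t)$. Since $2^t\varepsilon_t\to0$, Lemma 2 gives

$$g^{(n)}=(1+o(1))e^{-\tau2^n},\qquad \nu_mu^{(n)}=(1+o(1))e^{-\theta2^n}\qquad(n=t-1,\,t,\,t+1).\tag{3}$$

Consider $B$ alone, with decay length $\lambda(r)$. Let its ends evolve separately for $t$ steps and interact from then on. By Lemma 3, its midpoint converges to $(0,-\sigma,0)$, where $\sigma$ is continuous in $r$ and

$$\sigma=(\sigma_0+o(1))\varepsilon_t,\qquad \sigma_0=\frac{D/2}{4\cosh^2(D/2)}\le\frac18 .$$

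The distance from this point to $c_\pm$ is

$$R_t(r)=\sqrt{x^2+(y+\sigma)^2}=D+(y\sigma_0/D+o(1))\,\varepsilon_t .$$

So $R_t$ maps $[D,D+\varepsilon_t]$ continuously into itself, and it has a fixed point $\rho_t$. Nothing in this definition involves $\theta$. We have

$$\rho_t^2-D^2=(2y\sigma_0+o(1))\,\varepsilon_t,\qquad 0<2y\sigma_0\le\tfrac1{16},\tag{4}$$

so $\rho_t$ decreases strictly to $D$ for large $t$.

Now run the process with $r=\rho_t$. As long as all ends evolve separately, their centres stay fixed. The centres of ends of different bodies have squared distance at least

$$\min\big(\tfrac32D^2-yD,\ 4x^2\big)\ge\tfrac54D^2 .$$

The widths are below $D/100$, so different bodies do not interact during this period.

The squared distance between the front and back points of $B$ is $D^2+(g^{(n)})^2$. By (3), $(g^{(t-1)})^2\sim\varepsilon_t$ and $(g^{(t)})^2\sim\varepsilon_t^2$. The widths decrease, so by (4) these points first interact at time $t$.

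The squared distances between the two rings of $A_\pm$ are $D^2+(cu^{(n)})^2$, with $2\sin(\pi/12)\le c\le2$. By (3) and $2\theta\le0.8\tau$, we have $(u^{(t)})^2/\varepsilon_t\to\infty$. By (3) and $4\theta\ge1.2\tau$, we have $(u^{(t+1)})^2/\varepsilon_t\to0$. This proves 1. Statement 2 follows from (3), and statement 3 from the choice of $\rho_t$. □

We turn to the second race. Put $\gamma=\gamma(D/2)$ and $L=-\log(2y)>0$, and define

$$\xi_t(\theta)=\log_2\frac{L}{4\gamma w}=\frac{2^{t+1}\theta}{\log2}+\log_2\frac{L}{4\gamma}.$$

We say that *case (a)* holds if the fractional part of $\xi_t(\theta)$ lies in $[0.1,0.3]$, and that *case (b)* holds if it lies in $[0.6,0.8]$.

**Lemma 5.** *Let $t$ be large and $r=\rho_t$, and assume case (a) or (b). There is a first time at which different bodies interact. At that time $A_\pm$ lies within $o(1)$ of $c_\pm$, and $B$ lies within $o(1)$ of the origin.*

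*The pairs from different bodies that interact are exactly those joining the front of $B$ to $A_+$ in case (a), and those joining the front of $B$ to $A_+\cup A_-$ in case (b). In case (a), the back of $B$ does not interact with $A_-$ at the following time either.*

*Proof.* Measure lengths in units of $\lambda(\rho_t)=1+o(1)$. All three bodies then start their collapse from exactly the same half-length $\ell=D/2+o(1)$.

Suppose that different bodies have not interacted before time $t+1+s$. Let $A$ be either of $A_\pm$. It has made $s$ steps of its collapse and has half-length $h=h_s$. The body $B$ has made $s+1$ steps and has half-length $k=k_{s+1}$. The bodies $A_+$ and $A_-$ are about $2x>1.9D$ apart and do not interact.

Let $e_2,e_3$ be the second and third coordinate vectors. The points of $A$ are within $u_s$ of the points at height $\pm h$ above its midpoint, in the direction $e_3$. The front of $B$ is within $O(g_{s+1})$ of $z+ke_2$, and the back is within $O(g_{s+1})$ of $z-ke_2$. By Lemma 3, $u_s=o(h^2)$ and $g_{s+1}=o(k^2)$.

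The vector $c_\pm-z$ has length exactly $r$, is orthogonal to $e_3$, and has second coordinate $y+o(1)$. So the distance $d$ from any point of $A$ to a point of $B$ satisfies

$$d^2-r^2=(1+o(1))(h^2+k^2)\mp(2y+o(1))\,k,\tag{5}$$

with the minus sign for the front and the plus sign for the back. In particular, the back does not interact with $A$.

For the front we compare $k$ with $h^2$. The terms $\Theta(\ell)$ in Lemma 3 cancel. Together with Lemma 4, this gives

$$\Theta(\varphi(h))-\Theta(k)=2^{s+1}\gamma\kappa_mw\,(1+o(1))\qquad(s\ge1).\tag{6}$$

For $s=0$ the difference is $o(w)$.

If $2^s\le w^{-1/2}$, the difference is $o(1)$. By Lemma 2,

$$k=(1+o(1))\varphi(h)\le(1+o(1))h^2 .$$

Since $2y\le1/2$, the right side of (5) is positive, and there is no interaction.

If $2^s>w^{-1/2}$, then $h$ and $k$ are $o(1)$, because $\Theta(\ell)>0$. The left side of (6) is then $\log(k/h^2)+o(1)$. Hence

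$$\log(k/h^2)=L\,2^{\,s-\xi_t+\beta}(1+o(1))+o(1),$$

where $\beta=0$ for $A_-$, and for $A_+$

$$\beta=\log_2(\kappa_6/\kappa_3)=\log_2\frac{1+\sqrt3}{2}\in(0.44,\,0.46).$$

In this range, (5) for the front reads $d^2-r^2=(1+o(1))h^2-(e^{-L}+o(1))k$. For large $t$ we conclude that

- all distances from the front to $A$ exceed $r$ if $s-\xi_t+\beta\le-0.1$;
- all of them are less than $r$ if $s-\xi_t+\beta\ge0.1$.

Let $n=\lfloor\xi_t\rfloor$, and note that $2^n>w^{-1/2}$ for large $t$. In case (a), nothing interacts for $s<n$, and at $s=n$ only $A_+$ meets the front. In case (b), nothing interacts for $s\le n$, and at $s=n+1$ both bodies meet the front.

In case (a), the updates of $A_-$ and of the back of $B$ at $s=n$ involve only their own bodies. So (5), with the plus sign, still applies to them at $s=n+1$. □

It remains to see that the outcome of the race decides the clustering. Let $P_1$ be the partition with one block, and let $P_2=\{A_-,\ A_+\cup B\}$.

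**Lemma 6.** *For large $t$ and $r=\rho_t$, the clusters are given by $P_2$ in case (a) and by $P_1$ in case (b).*

*Proof.* We return to the original units and start at the time given by Lemma 5. When the set of interacting pairs is prescribed, the update is continuous in the positions and in $\lambda$. We may therefore compute with the limiting positions as $t\to\infty$. Put $F=e^{-D}$.

*Case (a).* After one step, $A_+$ is at $\frac{12}{12+2F}c_+$ and the front is at $\frac{12F}{4+12F}c_+$. The back is at $0$, and $A_-$ is at $c_-$. For $q>0$,

$$|qc_+-c_-|^2=D^2+q^2D^2+2q(x^2-y^2)>D^2.\tag{7}$$

By (7) and the last statement of Lemma 5, $A_-$ now interacts with no other body. All points of $A_+\cup B$ interact with each other.

After one more step, the limiting positions of $A_+\cup B$ lie in a closed subsegment of the open segment from $0$ to $c_+$. This subsegment has length less than $D$. By (7), its distance from $c_-$ exceeds $D$. Lemma 1 gives $P_2$.

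*Case (b).* Call a configuration *balanced* if $A_\pm$ is concentrated at $(\pm x',y',0)$ with $0\le x'<x$ and $0\le y'\le y$, and all points of $B$ lie on the segment from $0$ to $(0,y,0)$. In a balanced configuration, every point of $B$ is at distance less than $D$ from every other point. Since $A_+$ and $A_-$ both have 12 points, the limiting configuration after the first step is balanced.

If $2x'>D$, no distance equals $D$, so the true process follows the limiting one for another step. The new configuration is balanced, and $x'$ is multiplied by at most $12/(12+4F)$. After a number of steps that does not depend on $t$, we reach $2x'\le D$.

At that time all distances in the true process are at most $D+o(1)$. Those involving a point of $B$ are at most $D-c$, for a constant $c>0$. Every subject gives $B$ a normalized weight of at least a constant $c'>0$. After the next step, the diameter is therefore at most

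$$(1-c')(D+o(1))+c'(D-c)<r .$$

Lemma 1 gives $P_1$. □

We can now choose $\theta$. Take $t_1$ so large that Lemmas 4–6 hold for all $t\ge t_1$ and that $\xi_{t_1}(J)$ has length at least 1.2. Put $t_j=t_1+3(j-1)$ and $r_j=\rho_{t_j}$. Let $b_1,b_2,\dots\in\{1,2\}$ be given.

An interval of length 1.2 contains an integer translate of $[0.1,0.3]$ and an integer translate of $[0.6,0.8]$. So $J$ contains a closed interval $J_1$, with $\xi_{t_1}(J_1)$ of length 0.2, on which case (a) holds if $b_1=2$ and case (b) holds if $b_1=1$.

The slope of $\xi_{t+3}$ is eight times that of $\xi_t$. Hence $\xi_{t_2}(J_1)$ has length 1.6, and we can choose $J_2\subset J_1$ for $b_2$ in the same way. Continuing, we obtain nested closed intervals, and we take $\theta$ in their intersection. We have proved the following.

**Theorem 1.** *Let $\lambda(r)$ be positive and locally Lipschitz, and let $D>0$. There are radii $r_1>r_2>\cdots$ tending to $D$, and a one-parameter family $X(\theta)$ of 28-point data sets in $R^3$, with the following property. For every sequence $b_1,b_2,\dots$ in $\{1,2\}$ there is a $\theta$ such that SUP on $X(\theta)$ with radius $r_j$ returns the partition $P_{b_j}$ for every $j$. In particular,*

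$$K(X(\theta),r_j)=b_j\qquad\text{for all }j\ge1 .$$

**Remark.** For each $j$, the outcome is unchanged by a sufficiently small perturbation of $X(\theta)$ and $r_j$. Indeed, each run is decided in finitely many steps, and every comparison with $r$ that we used is strict. Any finite part of Theorem 1 therefore also holds with rational radii and 28 distinct rational points.

## 5. Application

Suppose that we are given data sets together with their correct partitions, and that we wish to choose a radius for future data from the same source. The usual guarantees for this task depend on the following quantity.

**Definition 1.** *A collection of labelled data sets is shattered by an interval $I$ of radii if, for every subcollection, some $r\in I$ makes SUP correct on exactly that subcollection. The VC dimension is the supremum of the sizes of shattered collections.*

The next theorem follows from Theorem 1 by two standard arguments. The first uses binary patterns to shatter a set, as in Balcan et al. (2017). The second is the usual lower bound for learning (see Shalev-Shwartz and Ben-David, 2014).

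**Theorem 2.** *Let $\lambda(r)$ be positive and locally Lipschitz, and let $I\subset(0,\infty)$ be an interval of positive length. On data sets of 28 points in $R^3$, the VC dimension is infinite.*

*Moreover, fix $n$, $\eta>0$ and a possibly randomized rule that selects a radius from $n$ independent labelled data sets. There is a distribution of labelled 28-point data sets for which some $r\in I$ is always correct, while the selected radius is wrong on a new data set with probability at least $1/2-\eta$.*

*Proof.* Apply Theorem 1 with $D$ in the interior of $I$, and discard the finitely many radii outside $I$. Given $M$, index $2^M$ of the remaining radii by the vectors $v\in\{1,2\}^M$. For each $i\le M$, choose $\theta_i$ so that SUP on $X(\theta_i)$ with radius $r_v$ returns $P_{v_i}$ for all $v$. Labelled by $P_1$, these $M$ data sets are shattered.

For the second statement, draw $v$ uniformly at random, and label $X(\theta_i)$ by $P_{v_i}$. Use the uniform distribution on these $M$ labelled data sets. The radius $r_v$ is always correct.

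With probability at least $1-n/M$, the new data set does not occur in the training sample. Its label is then uniform on $\{P_1,P_2\}$ and independent of the selected radius. The probability of error, averaged over $v$, is thus at least $(1-n/M)/2$. Take $M$ large and fix a $v$ that attains at least this average. □

For comparison, we record three settings in which the dependence on $r$ is bounded. The proof combines the interval counting of Balcan et al. (2017) with bounds on the running time. For the line we adapt the leftmost-point argument used for flat weights (see Bhattacharyya et al., 2013).

**Proposition 1.** *Let $\lambda$ be constant and $N\ge2$. In each of the following settings, the output on a data set of $N$ points is constant on each of at most $N^{2T+2}$ intervals that cover the range of $r$. The VC dimension is $O(T\log N)$.*

1. *The process is stopped after $T\ge1$ steps, and the output is the set of connected components of the interaction graph.*
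2. *The weights are flat ($\lambda=\infty$). Here $T=O(N^4)$, in every dimension.*
3. *The data lie on a line and $r\le R$. Here $T=O(N^4e^{3R/\lambda})$.*

*Proof.* For constant $\lambda$, the trajectory depends on $r$ only through the interaction graphs. Take an interval of radii on which the graphs before time $t$ are constant. The positions at time $t$ are constant on it, and their pairwise distances cut it into at most $N^2$ pieces. This gives at most $N^{2T+2}$ intervals. If $M$ data sets are shattered, then $2^M\le MN^{2T+2}$, so $M=O(T\log N)$. This proves 1.

Martinsson (2016) proved that with flat weights no point moves after $O(N^4)$ steps, in any Euclidean dimension. This gives 2.

For 3, put $\delta=e^{-R/\lambda}/N$, a lower bound for all nonzero normalized weights. On a line, different components have hulls more than $r$ apart, so they never interact again. The sum of the diameters of the components is at most $Nr$ and never increases.

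Suppose that a component has diameter greater than $r$ and left endpoint $a$. It contains interacting points $X_j\le a+\delta r<X_k$. After one step, $X_j$ lies in $[a+\delta^2r,\,a+r]$. Each member of the component then either interacts with $X_j$ or lies to its right. After a second step, every member is at least $a+\delta^3r$.

The sum of the diameters has thus dropped by at least $\delta^3r$. By time $T=2\lceil N\delta^{-3}\rceil$, all components have diameter at most $r$. They are the clusters by Lemma 1. □

## 6. Conclusion

Convergence of SUP for every radius places no restriction on the sequence of one-cluster and two-cluster outputs along suitable radii. The construction uses both features of the weight function in (1). The exponential weights keep nearby points from merging, so that they retain information for an unlimited time. The cutoff at $r$ later turns this information into a visible change of the clusters.

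The run at radius $r_j$ takes on the order of $8^j$ steps to be decided, and it depends on differences far below floating-point precision. Our results therefore do not say that tuning $r$ fails on typical data. They say that a general guarantee must assume something more, such as a limit on the number of iterations or a condition on the source of the data.

For constant $\lambda$ and bounded $r$, the VC dimension is finite on the line for each $N$, and it is infinite in three dimensions. In the plane, Example 1 gives infinitely many changes of the output, but we do not know whether the VC dimension is infinite there.
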